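# Near-Quadratic Worst-Case Size Bounds for Convex Formulations of Affine Disturbance Feedback in Tracking Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Affine Disturbance Feedback (ADF) makes robust Model Predictive Control (MPC) convex, but its standard formulation grows quadratically with the horizon $N$. We ask whether an equivalent formulation of linear size exists, and show that in general none does. We construct one time-invariant plant, with 11 states, a scalar disturbance, many auxiliary inputs and polytopic constraints, for which every exact convex description of the nominal plans certified by ADF needs $N^{2-o(1)}$ constraints. The bound allows any number of auxiliary variables and linear equations, and arbitrary convex constraints of bounded dimension. It therefore covers linear and second-order cone programs. We also determine the worst-case size, up to an arbitrarily small loss in the exponent, when the constraints may be inflated by a factor $1+\varepsilon$. Put $H=\min\{N,1/\varepsilon\}$. Finite-memory feedback achieves size $O(NH)$ for every plant with polytopic data and a deadbeat gain. For each $\eta>0$, there is such a plant that requires size $NH^{1-\eta}$ once $H$ is large.

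## I. Introduction

A robust tracking controller plans a nominal trajectory together with a feedback law that keeps the real trajectory safe. ADF [3]–[5] does this in one convex program, using one gain for each pair of time steps. The resulting quadratic growth is an obstacle on embedded hardware.

Wang and Boyle [1] build their quadrotor tracker on Simplified Affine Disturbance Feedback (SADF) [2], whose gains form a Toeplitz matrix. They describe SADF as an equivalent, cheaper form of ADF. The two differ, as a three-step example shows (Section VI). This leaves two questions. Can some other formulation, in any variables, be equivalent to ADF and have linear size? If not, how much size does a given accuracy cost?

We answer both in the worst case over plants. The argument has three parts:

1. *A programmable plant.* A nominal plan decides how much margin each constraint leaves for feedback. We use these margins to make the responses to all past disturbances execute one common program (Section IV).
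2. *Error analysis.* The program stores a binary string in a fixed number of states and evaluates its low-degree monomials many times. It remains approximately correct when the constraints are inflated (Section V-A).
3. *A rank bound.* Each evaluation needs its own large set of convex constraints, and different evaluations can share few of them (Section V-B).

Our contributions, under Assumptions 1 and 2 and for constraints of bounded dimension, are as follows:

1. For one fixed plant, exact formulations need size $N^{2-o(1)}$ (*Theorem 2a*). To our knowledge, this is the first superlinear lower bound over all such formulations of ADF.
2. For each $\eta>0$, some fixed plant forces size $NH^{1-\eta}$ on $\varepsilon$-accurate formulations when $H$ is large (*Theorem 2b*).
3. An elementary finite-memory construction has size $O(NH)$ (*Theorem 1*), so no such reformulation improves its worst-case exponent.

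**TABLE I. Size of formulations for a fixed plant**

| Formulation | Size | Relation to ADF |
|---|---|---|
| Standard ADF [5], [6] | $O(N^2)$ | Exact |
| SADF [1], [2] | $O(N)$ | Restriction |
| Finite memory (*Theorem 1*) | $O(NH)$ | $\varepsilon$-accurate |
| Any of bounded width, worst case (*Theorem 2a*) | $\ge N^{2-o(1)}$ | Exact |
| Any of bounded width, worst case (*Theorem 2b*) | $\ge NH^{1-\eta}$ | $\varepsilon$-accurate |

## II. Motivation and Related Work

### A. Reducing the Cost of Disturbance Feedback

One line of work keeps all the gains and exploits their structure. The cost per iteration fell to $O(N^3)$ in [6] and, for ellipsoidal disturbances, to $O(N^2)$ in [7]. Both work with a formulation of quadratic size.

Another line restricts the gains, through Toeplitz structure [2], [8], features learned offline [9], or finite impulse responses [10]. Zhang and Ohtsuka [2] themselves note that SADF adds conservatism. These works do not decide whether a change of variables could remove the quadratic growth without loss.

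### B. Lower Bounds on Convex Descriptions

Yannakakis [11] related the size of linear descriptions to nonnegative factorizations, and [12] extended this to cones. Bounds on rectangles were used for approximate linear descriptions in [13]. Products of small cones were studied in [14], [15].

The closest mathematical result is due to Kwan, Sauermann and Zhao [16]. They give a polytope with at most $L$ vertices and dimension $L^{o(1)}$ whose exact linear descriptions have size $L^{1-o(1)}$. We use their matrix, with a constant modulus. We replace their covering argument by one that tolerates additive error, permits arbitrary convex constraints of bounded dimension, and adds up over many copies. The last property needs a proof, since extension complexity is not additive under products [17].

Our program uses McCormick's product inequalities [18] and a digit-by-digit description of a parabola, in the spirit of [19], [20].

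## III. Problem Formulation

### A. Dynamics and Certified Plans

Consider
$$x_{t+1}=Ax_t+Bu_t+Gw_t,\qquad x_0=0,\quad w_t\in\mathbb W,$$
with $x_t\in\mathbb R^n$, under the ADF policy
$$u_t=v_t+\sum_{s<t}M_{t,s}w_s,\qquad 0\le t<N .$$
SADF is the case $M_{t,s}=M_{t-s}$. A *plant* consists of $(A,B,G)$, the disturbance set $\mathbb W$, a constraint set $\mathbb Z$ and a terminal set $\mathbb X_f$. None of these depends on $N$.

*Assumption 1:* $\mathbb W$, $\mathbb Z$ and $\mathbb X_f$ are polytopes with the origin in their interiors, and $G$ has full column rank.

*Assumption 2:* $A+BK$ is nilpotent for some $K$. This holds whenever $(A,B)$ is controllable.

We call $v=(v_0,\dots,v_{N-1})$ a *plan*. Let $\mathcal V_N(\rho)$ be the set of plans for which some $M$ ensures
$$(x_t,u_t)\in\rho\mathbb Z\quad(t<N),\qquad x_N\in\rho\mathbb X_f$$
for all disturbance sequences. Under the tracking cost $\|v-v^{\rm ref}\|^2$, each feasible plan is the unique optimizer for its own reference. A formulation that reproduces ADF for all references must therefore have feasible set $\mathcal V_N(1)$.

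### B. Convex Formulations

A *formulation* of *size* $d$ and *width* $\kappa$ is a set
$$Q=\{v:\ \exists\xi,\ F_0(v,\xi)=0,\ F_i(v,\xi)\in C_i,\ i=1,\dots,d\},\tag{1}$$
where the $F_i$ are affine and each $C_i\subseteq\mathbb R^\kappa$ is convex. Auxiliary variables and linear equations are not counted.

Linear inequalities have width 1. A second-order cone of dimension $j$ splits into at most $j$ cones of width 3. Exponential cones and semidefinite blocks of fixed order also have bounded width.

For $\varepsilon\in[0,1]$, we call $Q$ *$\varepsilon$-accurate* if
$$\mathcal V_N(1)\subseteq Q\subseteq\mathcal V_N(1+\varepsilon),$$
and *exact* if $\varepsilon=0$. Throughout, $H=\min\{N,1/\varepsilon\}$, with $H=N$ when $\varepsilon=0$.

## IV. The Register Plant

### A. Plant and Threads

Fix $k\ge1$. The state is $(q,R)$, where $q$ is a scalar and $R$ consists of $\nu=4k+6$ *registers*:

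- memory registers $c$ and $(y_i,z_i)_{i\le k}$;
- work registers $\hat c$ and $(\hat y_i,\hat z_i)_{i\le k}$;
- scalar registers $\theta,g,e,p$.

Let $\mathcal F$ be the finite set of linear forms in $(q,R,R^+)$ with integer coefficients in $[-16,16]$, and put $\Lambda=16(2\nu+1)$. The input is $(R^+,\sigma)\in\mathbb R^\nu\times\mathbb R^{\mathcal F}$. The plant $\Sigma_k$ is
$$q_{t+1}=w_t\in[-1,1],\qquad R_{t+1}=R_t^+,$$
$$\mathbb Z=\{\,|f(q,R,R^+)|+|\sigma_f|\le\Lambda\ \text{ for all }f\in\mathcal F\,\},\qquad \mathbb X_f=[-1,1]^{\nu+1}.$$
Assumptions 1 and 2 hold with $K=0$. The terminal set is admissible and robustly invariant under this gain. The plant $\Sigma_1$ has 11 states.

Under an ADF policy, *thread* $s$ is the coefficient $(q_t^s,R_t^s)$ of $w_s$ in the state. Thus $q_t^s=\mathbf 1\{t=s+1\}$ and $R_t^s=0$ for $t\le s+1$. The later values of $R^s_t$ are chosen freely by the policy. Write $f_t^s=f(q_t^s,R_t^s,R_{t+1}^s)$.

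The *margin* $\beta_{t,f}$ of a plan is $\Lambda$ minus its nominal input $\sigma_f$ at time $t$.

*Lemma 1 (Margins):* (a) The threads of any policy certifying $v\in\mathcal V_N(1+\varepsilon)$ satisfy
$$\sum_s|f_t^s|\le\beta_{t,f}+\Lambda\varepsilon .$$
(b) Given threads with $\sum_s\|R_t^s\|_\infty\le1$ for all $t$, the plan with zero nominal $R^+$ and margins $\beta_{t,f}=\sum_s|f_t^s|$ belongs to $\mathcal V_N(1)$.

*Proof:* For (a), take $w_s=\operatorname{sign}f_t^s$. Add the constraint $f+\sigma_f\le\Lambda(1+\varepsilon)$ at $w$ to the constraint $-f+\sigma_f\le\Lambda(1+\varepsilon)$ at $-w$. The nominal value of $f$ and the feedback part of $\sigma_f$ cancel, which leaves the claim.

For (b), apply no feedback to $\sigma$. Since $0\le\beta_{t,f}\le\Lambda$, we have $|f|+|\sigma_f|\le\Lambda$. The terminal constraint follows from the bound on the threads. ∎

### B. Programming through Margins

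We use two instructions, each of which is a linear equation on the plan:

- The *equation* $f=0$ at time $t$ means $\beta_{t,f}=0$.
- The *test* $f\in[0,f']$, with $f'\in\{q,c\}$, means $\beta_{t,f}+\beta_{t,f'-f}=1$. Its *readout* is $\beta_{t,f}$.

The *violation* of a test in thread $s$ is $(f^s)_-+(f'^s-f^s)_-$, where $x_-=\max\{-x,0\}$. Put $\zeta=|1-\sum_sf'^s|$. Applying Lemma 1(a) to $f$ and $f'-f$, and using $|x|=x+2x_-$, gives
$$\sum_s\text{violation}_s\le\zeta+\Lambda\varepsilon,\qquad \Big|\beta_{t,f}-\sum_sf^s\Big|\le\zeta+\Lambda\varepsilon.\tag{2}$$

### C. The Whole Program

Choose an integer $m\ge4$ and a positive multiple $r$ of $mk$. These are parameters of the program, not of the plant. Put
$$L=2^r,\qquad \ell=r/k,\qquad h=r/m,\qquad D=2h+2 .$$
Let $\mathcal T$ be the family of subsets of $\{1,\dots,r\}$ with at most $D$ elements, and write $a^T=\prod_{i\in T}a_i$.

Cut each $a\in\{0,1\}^r$ into $k$ words of length $\ell$. For a word $\alpha$, define
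$$Y_\ell=0,\qquad Y_{j-1}=(3\alpha_j+Y_j)/4\in[0,1].$$
The vector $\operatorname{tag}(a)\in\mathbb R^{2k+1}$ consists of a leading 1 and the pair $(Y_0,Y_0^2)$ for each word.

In Algorithm 1, a register whose next value is not mentioned is held by the equation $R_i^+=R_i$.

> **Algorithm 1: One epoch**
>
> 1. **Reset** (one step): $R^+=0$.
> 2. **Load.** For each $a\in\{0,1\}^r$:
>    - (a) Impose $\hat y^+=\hat z^+=0$, and test $\hat c^+\in[0,q]$.
>    - (b) For $j=\ell,\dots,1$, in all words $i$ in parallel, with $\alpha_j$ the $j$-th bit of word $i$, impose
>      $$4\hat y_i^+=3\alpha_j\hat c+\hat y_i,\qquad 16\hat z_i^+=9\alpha_j\hat c+6\alpha_j\hat y_i+\hat z_i .$$
>    - (c) Impose $(c,y,z)^+=(c,y,z)+(\hat c,\hat y,\hat z)$.
>
>    Require the $L$ readouts in 2(a) to sum to 1.
> 3. **Read.** Repeat the following *block* $L$ times. First, in one step, test $\theta^+\in[0,c]$. Then, for each $T\in\mathcal T$:
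>    - (a) Impose $\hat y^+=y$, $\hat z^+=z$ and $g^+=\theta$.
>    - (b) For each word $i$ in turn and $j=1,\dots,\ell$, take one step. Impose
>      $$4\hat y_i=3e^++\hat y_i^+,\qquad 16\hat z_i=9e^++6p^++\hat z_i^+,$$
>      and test that $e^+$, $p^+$ and $p^+-\hat y_i^++c-e^+$ lie in $[0,c]$. If this bit position belongs to $T$, also test that
>      $$g^+,\qquad e^+-g^+,\qquad g-g^+,\qquad c-e^+-g+g^+$$
>      lie in $[0,c]$.
>    - (c) Impose $\hat y=\hat z=0$, and test $g\in[0,c]$. In block $I$, call this readout $\beta_{I,T}$.

An epoch has length $P=O(L|\mathcal T|r)$. Starting at $t=0$, we run $\lfloor N/P\rfloor$ epochs, which contain $J=L\lfloor N/P\rfloor$ blocks in total. Let $\mathcal L$ be the affine subspace of plans that satisfy all the instructions.

## V. Properties of the Register Plant and Size Guarantees

### A. Feasibility Analysis

Let $X$ consist of one string in $\{0,1\}^r$ for each epoch and one bit $\chi_I$ for each block $I$. Write $a_I$ for the string of the epoch that contains $I$.

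*Proposition 1 (Intended runs):* For every $X$ there is a plan $v^X\in\mathcal V_N(1)\cap\mathcal L$ with $\beta_{I,T}=\chi_I\,a_I^T$ for all $I$ and $T$.

*Proof:* In each epoch, activate only the thread that has $q=1$ at step 2(a) of the chosen string $a$. Set $\hat c^+=1$ there, and $\hat c^+=0$ at the other steps 2(a). All other threads keep zero registers. Since
$$16Y_{j-1}^2=9\alpha_j+6\alpha_jY_j+Y_j^2,$$
the active thread loads $\operatorname{tag}(a)$ into memory.

In block $I$, set $\theta^+=\chi_I$. In step 3(b), set
$$e^+=\alpha_j,\quad p^+=\alpha_jY_j,\quad \hat y_i^+=Y_j,\quad \hat z_i^+=Y_j^2,$$
and set $g^+=\alpha_jg$ at the positions in $T$. Each tested quantity in 3(b) is then a product of factors from $\{\alpha_j,1-\alpha_j,Y_j,1-Y_j,g,1-g\}$, so it lies in $[0,1]$. The final value of $g$ is $\chi_Ia^T$.

Set all registers to zero after the last epoch. At any time at most one thread has nonzero registers, and these lie in $[0,1]$. Lemma 1(b) gives the plan, and its margins satisfy every instruction. ∎

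*Proposition 2 (Arbitrary runs):* There is a constant $C_k$ such that, for every $v\in\mathcal V_N(1+\varepsilon)\cap\mathcal L$ and every block $I$, there are weights $\theta_s\ge0$ and strings $a(s)$ with
$$\Big|\beta_{I,T}-\sum_s\theta_s\,a(s)^T\Big|\le\varepsilon_1:=C_k\,\varepsilon P|\mathcal T|r^2\,16^\ell\qquad\text{for all }T\in\mathcal T.$$

*Proof:* Fix a certifying policy. Constants in $O(\cdot)$ depend only on $k$.

**Memory.** Let $E_s$ be the sum, in thread $s$, of the absolute residuals of all equations and the violations of all load tests in the epoch of $I$. Load tests have $\zeta=0$. Lemma 1 and (2) therefore give $\sum_sE_s=O(\varepsilon P)$.

Let $\hat c_a^s$ be the value of $\hat c^+$ in thread $s$ at step 2(a) for the string $a$. The recursions in 2(b) are contractions, so each load amplifies its residuals by at most a constant. Throughout the read phase, thread $s$ therefore has
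$$(c,y,z)=\sum_a\hat c_a^s\operatorname{tag}(a)+O(E_s).\tag{3}$$
Sum the first coordinate over $s$. By (2) and the requirement on the load readouts, $\sum_sc^s=1+O(\varepsilon P)$. Hence every read test has $\zeta=O(\varepsilon P)$.

Let $E'_s$ be $E_s$ plus the violations of the $O(|\mathcal T|r)$ tests in block $I$. Then
$$\sum_sE'_s=O(\varepsilon P|\mathcal T|r).\tag{4}$$

Thread $s$ has $q^s=1$ at no more than one step 2(a). Call the corresponding string $a(s)$ and put $c_s=\hat c^s_{a(s)}$. If there is no such step, put $c_s=0$ and choose $a(s)$ arbitrarily. At every other step 2(a), the violation equals $|\hat c_a^s|$. So (3) reduces to
$$(c,y,z)=c_s\operatorname{tag}(a(s))+O(E_s).$$

**Recovering the bits.** Fix $s$, $T$ and a word $\alpha$ of $a(s)$, and drop the word index. Let $\hat y_{(j)},\hat z_{(j)}$ be its work registers after $j$ of its steps in 3(b). Let $e_j,p_j$ be the values of $e^+,p^+$ at step $j$. Define
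$$\Delta_j=\hat z_{(j)}-2Y_j\hat y_{(j)}+Y_j^2c_s .$$
Steps 3(a) and 3(c) give $\Delta_0=O(E'_s)$ and $\Delta_\ell=O(E'_s)$. Up to $O(E_s')$, the two equations in 3(b) give
$$16\Delta_{j-1}-\Delta_j=\begin{cases}(9-6Y_j)e_j+6p_j,&\alpha_j=0,\\ (9+6Y_j)(c_s-e_j)+6(p_j-\hat y_{(j)}),&\alpha_j=1.\end{cases}$$
Up to the same error, the tests give $0\le e_j\le c_s$, $p_j\ge0$ and $p_j-\hat y_{(j)}\ge e_j-c_s$. In both cases,
$$16\Delta_{j-1}-\Delta_j\ge3|e_j-\alpha_jc_s|-O(E'_s).$$
Multiply by $16^{-j}$ and sum over $j$. The left side telescopes to $\Delta_0-16^{-\ell}\Delta_\ell$, so
$$|e_j-\alpha_jc_s|=O(16^\ell E'_s).$$

**Forming the monomial.** At a position in $T$, the tests give $0\le g^+\le e_j$ and $0\le g-g^+\le c_s-e_j$, up to $O(E'_s)$. Thus $g^+=\alpha_jg+O(16^\ell E'_s)$.

Let $\theta_s$ be the positive part of the value of $\theta^+$ at the start of the block. It does not depend on $T$. At step 3(c),
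$$g^s=\theta_s\,a(s)^T+O(r16^\ell E'_s).$$
Summing over $s$ and using (2) and (4) proves the claim. ∎

### B. Rank Analysis

All expectations below are uniform. Following [16], put $\Pi(x)=\prod_{j=0}^h(x-jm)^2$ and
$$U(a,b)=\frac{\Pi(a\cdot b)}{\max_{x\in\{0,\dots,r\}}\Pi(x)}\in[0,1],\qquad a,b\in\{0,1\}^r .$$
This matrix vanishes exactly when $m\mid a\cdot b$. It has degree at most $D$ in $a$, so Möbius inversion gives
$$U(a,b)=\sum_{T\in\mathcal T}U_T(b)\,a^T,\qquad |U_T(b)|\le2^D.\tag{5}$$

For an integer $x$ with $im<x<(i+1)m$ and $0\le i<h$,
$$m^{h-1}\,i!\,(h-1-i)!\le\sqrt{\Pi(x)}\le m^{h+1}(h+1)!\,.$$
Since $i!(h-1-i)!\ge(h-1)!/2^{h-1}$, every nonzero entry of $U$ is at least $4^{-h}r^{-4}$. Conditioning on all coordinates but the last shows that at least a quarter of the entries are nonzero. Hence
$$\tfrac12\,\mathbb EU\ge\mu:=4^{-h}r^{-4}/8.\tag{6}$$

The next lemma shows that large rectangles contain many zeros of $U$.

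*Lemma 2:* For every $m\ge4$ and $\eta_0\in(0,1)$ there is $C_0\ge1$ such that, for all $r$ and all $\phi,\psi:\{0,1\}^r\to[0,1]$,
$$\mathbb E\phi\;\mathbb E\psi\le2m\,\mathbb E\big[\phi(a)\psi(b)\mathbf 1\{m\mid a\cdot b\}\big]+\tau,\qquad \tau:=C_0L^{-1+\eta_0}.$$

*Proof:* Let $\omega\ne1$ be an $m$-th root of unity and let $\Omega=\begin{pmatrix}1&1\\1&\omega\end{pmatrix}$. We first find $\vartheta\in(0,1/2]$, depending only on $m$ and $\eta_0$, such that with $\mathsf p=1/(1-\vartheta)$,
$$|x^\top\Omega x'|\le2^{(1+\eta_0)\vartheta}\|x\|_{\mathsf p}\|x'\|_{\mathsf p}\qquad(x,x'\in\mathbb C^2).\tag{7}$$
Normalize both norms to 1 and put $\pi_i=|x_i|^{\mathsf p}$. Jensen's inequality gives
$$\|x\|_1=\sum_i\pi_i^{1-\vartheta}\le(\sqrt{\pi_0}+\sqrt{\pi_1})^{2\vartheta}\le2^\vartheta .$$
Put $\pi_*=(2^{\eta_0/2}-1)^2$. If some $\pi_i\le\pi_*$, the same inequality gives $\|x\|_1\le2^{\eta_0\vartheta}$, and (7) follows from $|x^\top\Omega x'|\le\|x\|_1\|x'\|_1$. The same argument applies to $x'$.

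Otherwise all four coordinates have modulus in $[\pi_*,1]$. The four terms of $x^\top\Omega x'$ cannot have equal arguments, because $\omega\ne1$. By compactness,
$$|x^\top\Omega x'|\le\lambda\|x\|_1\|x'\|_1\le\lambda4^\vartheta,$$
where $\lambda<1$ depends only on $m$ and $\eta_0$. Choosing $\vartheta$ with $\lambda4^\vartheta\le1$ proves (7).

Let $\mathsf p'$ be the conjugate exponent. Since $\mathsf p\le\mathsf p'$, Minkowski's inequality makes the $\ell_{\mathsf p}\to\ell_{\mathsf p'}$ operator norm submultiplicative under tensor products [21]. Put $V=(\sum\phi)(\sum\psi)$. Using $\|\phi\|_{\mathsf p}\le(\sum\phi)^{1-\vartheta}$, and likewise for $\psi$, we obtain
$$\Big|\sum_{a,b}\phi(a)\psi(b)\,\omega^{a\cdot b}\Big|\le L^{(1+\eta_0)\vartheta}\,V^{1-\vartheta}.$$
Take $C_0=(2m)^{1/\vartheta}$. If $V\ge C_0L^{1+\eta_0}$, the right side is at most $V/(2m)$. Averaging over all $m$-th roots of unity then shows that the pairs with $m\mid a\cdot b$ carry weight at least $V/(2m)$. If $V<C_0L^{1+\eta_0}$, then $\mathbb E\phi\,\mathbb E\psi=V/L^2\le\tau$. ∎

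We now treat all $J$ blocks together, using the standard entropy argument for the index function. Rows are indexed by $X$ and columns by $(I,b)$. Let $\mathcal Z$ be the set of entries with $\chi_IU(a_I,b)=0$.

*Lemma 3:* If $\tau\le1/3$, then all functions $\phi(X),\psi(I,b)$ with values in $[0,1]$ satisfy
$$\mathbb E\phi\;\mathbb E\psi\le2m\,\mathbb E[\phi\psi\mathbf 1_{\mathcal Z}]+6r\tau/J .$$

*Proof:* Assume $\bar\phi=\mathbb E\phi>0$, and write $\psi_I=\psi(I,\cdot)$. Call $I$ *biased* if $\mathbb E[\phi\mathbf 1\{\chi_I=0\}]<\bar\phi/4$.

The density $\phi/\bar\phi$ has relative entropy at most $\log_2(1/\bar\phi)$ with respect to the uniform law. Relative entropy to a product law is superadditive over coordinates, and each biased bit contributes more than $1/6$. So at most $6\log_2(1/\bar\phi)$ blocks are biased.

For an unbiased block, the entries with $\chi_I=0$ give $\bar\phi\,\mathbb E\psi_I\le4\,\mathbb E[\phi\psi_I\mathbf 1_{\mathcal Z}]$. For a biased block, apply Lemma 2 to $\mathbb E[\phi\mid a_I]$ and $\psi_I$. Together with $\psi_I\le1$, this gives
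$$\bar\phi\,\mathbb E\psi_I\le2m\,\mathbb E[\phi\psi_I\mathbf 1_{\mathcal Z}]+\min\{\bar\phi,\tau\}.$$
Since $1/L\le\tau\le1/3$, we have $\min\{\bar\phi,\tau\}\log_2(1/\bar\phi)\le\tau\log_2(1/\tau)\le r\tau$. Averaging over $I$ finishes the proof. ∎

*Lemma 4:* For every nonnegative matrix $S$ of rank at most $j$, there are nonnegative vectors $\phi,\psi$ with $\phi\psi^\top\le S$ entrywise and
$$\mathbb E\phi\;\mathbb E\psi\ge\gamma_j\,\mathbb ES,\qquad\gamma_j=\tfrac12(4j+1)^{-j}.$$

*Proof:* Assume $S\neq0$, and give its column space the norm $\|x\|=\mathbb E|x|$. Take an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm 1. Let $\Theta$ be the sum of the entrywise absolute values of these vectors. Then $|x|\le\|x\|\Theta$ entrywise for every $x$ in the column space, and $\mathbb E\Theta\le j$.

Normalize the nonzero columns. A maximal $1/(2j)$-separated subset of them has at most $(4j+1)^j$ elements, by the volume bound. So for some normalized column $x_0$, the columns whose normalizations lie within $1/(2j)$ of $x_0$ carry at least a fraction $(4j+1)^{-j}$ of the total mass.

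Let $\psi$ be the column norm on these columns and zero elsewhere. Put $\phi=(x_0-\Theta/(2j))_+$. Then $\phi\psi^\top\le S$ and $\mathbb E\phi\ge1/2$. ∎

*Proposition 3 (Rank bound):* Suppose $\tau\le1/3$ and $0\le\delta\le\gamma_j\mu/(4m)$. If the matrix
$$S(X;I,b)=\chi_I\,U(a_I,b)+\delta\tag{8}$$
is a sum of $d'$ nonnegative matrices of rank at most $j$, then
$$d'\ge\frac{\gamma_j\,\mu J}{24\,r\tau}.$$

*Proof:* Apply Lemma 4 to each summand. We obtain $\sum_i\phi_i\psi_i^\top\le S\le2$ and, by (6), $\sum_i\mathbb E\phi_i\,\mathbb E\psi_i\ge\gamma_j\mu$. Rescale each pair so that $\phi_i\le1$ and $\psi_i\le2$. Apply Lemma 3 to $\phi_i$ and $\psi_i/2$, and sum over $i$. Since $S=\delta$ on $\mathcal Z$,
$$\gamma_j\mu\le2m\delta+12\,d'r\tau/J .$$
The first term on the right is at most $\gamma_j\mu/2$. ∎

### C. Size Guarantees

We start with the upper bound. Finite-memory responses are standard [10], and the proof only needs to show that they lose little even under hard constraints.

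*Theorem 1 (Upper bound):* For every plant satisfying Assumptions 1 and 2, there is a constant $C$ such that, for all $N\ge1$ and $\varepsilon\in[0,1]$, some $\varepsilon$-accurate linear formulation has size at most $CNH$.

*Proof:* Let $\Phi_{t,s}$ be the response of $(x_t,u_t)$ to $w_s$, with state part $\Phi^x_{t,s}$. The responses obey linear equations. Each robust constraint is a sum of support functions of $\mathbb W$, and each nonzero $\Phi_{t,s}$ costs $O(1)$ linear inequalities. This gives an exact formulation of size $O(N^2)$, which settles the case $\varepsilon\le1/N$.

Otherwise, fix a policy certifying $v\in\mathcal V_N(1)$ and an integer $j_0\geq1$. For $j=1,\dots,j_0$, form a new policy in which each response follows $M_{t,s}$ while $t-s<j$ and follows the gain $K$ afterwards. Average these $j_0$ policies. The averaged responses vanish for $t-s\ge j_0+n$.

Put $\Psi_i=\begin{pmatrix}I\\K\end{pmatrix}(A+BK)^i$, and let $(\bar x_t,\bar u_t)$ be the nominal trajectory. The averaged policy produces
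$$\Big[(\bar x_t,\bar u_t)+\sum_{s<t}\Phi_{t,s}\Big(1-\frac{t-s}{j_0}\Big)_+w_s\Big]+\frac1{j_0}\sum_{t'=1}^{t}\Psi_{t-t'}\sum_{1\le t'-s\le j_0}\Phi^x_{t',s}w_s .$$
The bracket lies in $\mathbb Z$, because the scaled disturbances lie in $\mathbb W$. Each inner sum in the second term is a difference of two states attained by the original policy, so it is bounded by a constant of the plant. Also $\Psi_i=0$ for $i\ge n$.

The second term therefore lies in $(\Gamma/j_0)\mathbb Z$, for a constant $\Gamma$ of the plant. The same argument applies to $x_N$ and $\mathbb X_f$, after enlarging $\Gamma$.

Take $j_0=\lceil\Gamma/\varepsilon\rceil$. Let $Q$ be the set of plans certified at inflation $1+\varepsilon$ by responses that vanish for $t-s\ge j_0+n$. Then $Q$ is $\varepsilon$-accurate and has size $O(N/\varepsilon)$. ∎

*Theorem 2 (Lower bound):* Let $\eta\in(0,1)$ and $\kappa\ge1$.

(a) For all sufficiently large $N$, every exact formulation of width $\kappa$ for $\Sigma_1$ has size at least $N^{2-\eta}$.

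(b) Let $k=\lceil80/\eta\rceil$. There is $H_0(\eta,\kappa)$ such that, whenever $H\ge H_0$, every $\varepsilon$-accurate formulation of width $\kappa$ for $\Sigma_k$ has size at least $NH^{1-\eta}$.

*Proof:* Let $Q$ in (1) be $\varepsilon$-accurate, with size $d$.

**Valid inequalities.** Put $\delta=2^D|\mathcal T|\varepsilon_1$. By Proposition 2, (5) and $U\ge0$, the affine functions
$$\lambda_{I,b}(v)=\delta+\sum_{T\in\mathcal T}U_T(b)\,\beta_{I,T}$$
are nonnegative on $Q\cap\mathcal L$. By Proposition 1, each $v^X$ lies in $Q\cap\mathcal L$, and $\lambda_{I,b}(v^X)$ is the entry (8).

**Factorization.** This step is Yannakakis's argument [11]. Choose a witness $\xi^X$ for each $v^X$. Replace $C_i$ by the polytope
$$C_i'=\operatorname{conv}_X\{F_i(v^X,\xi^X)\}\subseteq C_i .$$
Then $\lambda_{I,b}$ is nonnegative on the nonempty polyhedron $\{v\in\mathcal L,\ F_0=0,\ F_i\in C_i'\ \forall i\}$.

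By the affine Farkas lemma, on $\{v\in\mathcal L,\ F_0=0\}$ it equals a nonnegative constant plus $\sum_i\lambda^i_{I,b}\circ F_i$. Here each $\lambda^i_{I,b}$ is affine on $\mathbb R^\kappa$ and nonnegative on $C'_i$. Evaluating at the points $(v^X,\xi^X)$ writes (8) as a sum of $d+1$ nonnegative matrices of rank at most $\kappa+1$.

**Parameters.** Put $\eta_0=\eta/20$, and choose $m\ge4$ with $2\log_2(2m)/m<\eta_0$. Let $r$ be the largest multiple of $mk$ with $L^{1+10\eta_0}\le H$. From here on, constants may depend on $\eta$ and $\kappa$. We have
$$|\mathcal T|\le(3r/D)^D\le(2m)^{2h+2},\qquad 2^D=4L^{2/m},\qquad 1/\mu=8r^4L^{2/m}.$$
For large $H$, these three quantities and $r$ are all at most $L^{\eta_0}$. Hence
$$P=O(L^{1+2\eta_0})\quad\text{and}\quad P\le N,\qquad J\ge \frac{NL}{2P},\qquad \tau\le1/3 .$$

In case (a), $\delta=0$. In case (b), $16^\ell=L^{4/k}\le L^{\eta_0}$, so
$$\delta=O(\varepsilon L^{1+8\eta_0})=O(L^{-2\eta_0}).$$
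In both cases $\delta\le\gamma_{\kappa+1}\mu/(4m)$ for large $H$. Proposition 3 now gives
$$d+1\ge\frac{\gamma_{\kappa+1}\,\mu J}{24\,r\tau}=\Omega\big(NL^{1-5\eta_0}\big).$$
By the choice of $r$, $L\ge2^{-mk}H^{1/(1+10\eta_0)}$. So the right side is $\Omega(NH^{1-15\eta_0})$. Since $15\eta_0<\eta$, it follows that $d\ge NH^{1-\eta}$ for large $H$. In case (a), $H=N$. ∎

Theorem 2(b) has a direct consequence for every restriction of ADF that has size at most $CN$ and bounded width, SADF included. Take $\eta=1/2$, and choose $\varepsilon$ with $1/\varepsilon\ge H_0$ and $\varepsilon^{-1/2}>C$. On the corresponding plant, for all large $N$, the restriction rejects some ADF-feasible plan even after its constraints are inflated by $1+\varepsilon$.

## VI. Numerical Example

The gap between SADF and ADF can be checked by hand. Take
$$x_{t+1}=x_t+u_t+w_t,\qquad |w_t|\le1,\quad|u_t|\le1,\quad|x_t|\le2,$$
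with $N=3$, $\mathbb X_f=[-2,2]$ and the plan $v=(1,0,-1)$.

ADF certifies this plan with $M_{1,0}=-1$ and all other gains zero. The inputs are $(1,-w_0,-1)$, and the states are $1+w_0$, $1+w_1$ and $w_1+w_2$.

SADF must use one gain $M_1$ at lag one. At inflation $\rho$, the constraints on $x_2$ and $u_2$ require
$$2+|1+M_1|\le2\rho,\qquad 1+|M_1|\le\rho .$$
Adding them gives $\rho\ge4/3$. Theorem 2 shows that, on the register plants, no other formulation of linear size and bounded width closes the gap to ADF.

## VII. Conclusion

Among convex formulations of bounded width, the quadratic size of ADF is optimal in the worst case up to a factor $N^{o(1)}$. When an inflation of $1+\varepsilon$ is allowed, finite memory attains the optimal worst-case exponent of $\min\{N,1/\varepsilon\}$.

The lower bounds have a definite scope. They concern constructed plants with hard robust constraints, and the plant dimension in Theorem 2(b) grows like $1/\eta$. They do not bound running time. They also do not cover constraints generated adaptively from the reference, semidefinite blocks whose order grows with $N$, or formulations that certify additional plans through nonlinear policies. Whether a particular quadrotor model admits an exact formulation of linear size remains open.
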